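# SHARP ORDER BARRIERS FOR CUT-OFF REGULARIZATIONS OF HYBRID OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid optimal control problem can be smoothed by blending its two dynamics, across a layer of width $\varepsilon$, with a cut-off function whose gradient is $O(1/\varepsilon)$. We determine how fast such regularizations can converge away from the crossing times. In general, no single family of cut-offs guarantees more than first order. Suppose that the crossing speed is continuous and uncontrolled, and that the maximized Hamiltonian is smooth and affine in the cut-off. Then the best order that can be guaranteed for nondegenerate extremals is exactly 2, 3, 4 or 5, according to the range allowed for the cut-off. Order 5 is attainable if and only if a cross-ratio of this range exceeds $1/9$. For the minimal time orbit transfer with eclipses, the regularization of Haberkorn and Trélat has order exactly one, and we give an explicit throttle of order three. Under two explicit conditions at a single crossing, no nonnegative throttle depending on time and position, with bounded tangential derivatives, approximates the extremal to a higher order.

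**Key words.** optimal control, hybrid control, regularization, order barrier, shooting method, orbit transfer with eclipse

**AMS subject classifications.** 49K40, 49M05, 34A36, 34A38

## 1. Introduction and main results.

### 1.1. Hybrid problems and their smoothing.

Let $F:\mathbb R\times\mathbb R^n\to\mathbb R$ be smooth, and let $\Omega$ be a compact set of controls. Let $(f_\alpha,f^0_\alpha)$ and $(f_\beta,f^0_\beta)$ be two pairs, each made of a dynamics and a running cost, continuous in $(t,x,u)$ and smooth in $(t,x)$. For $\lambda\in\mathbb R$, set

$$(f,f^0)(t,x,u,\lambda)=(1-\lambda)(f_\alpha,f_\alpha^0)(t,x,u)+\lambda\,(f_\beta,f_\beta^0)(t,x,u).\tag{1.1}$$

Denote by $\chi$ the Heaviside function. The problem (HOCP) is to steer $\dot x=f$ from a point $x_0$ to a target $M_1$ while minimizing $C=\int_0^{t_f}f^0dt$, where $\lambda=\chi(F(t,x))$. The time $t_f$ is fixed or free, and $V$ denotes the optimal value.

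The *extremals* of (HOCP) satisfy the Pontryagin conditions for $H=\langle p,f\rangle+p^0f^0$ on each side of $\{F=0\}$. At a crossing they satisfy the jump condition [6, (1.5)], which reads

$$\text{the jump of }(-H,p)\text{ is a multiple of }(\partial_tF,\partial_xF).\tag{1.2}$$

The *shooting function* maps $p(0)$, together with $t_f$ if it is free, to the defect of the terminal and transversality conditions along the extremal with $p^0=-1$.

Haberkorn and Trélat [6] studied the convergence of smooth regularizations of (HOCP), including that of their adjoint vectors. Their model regularization replaces $\chi(F)$ in (1.1) by a smooth cut-off. Their application is the orbit transfer with eclipses, for which smoothed shadow functions are also used in [1, 4]. They give no rate. Convergence of sensitivities is proved in [10], and [12] gives $O(\varepsilon)$ bounds for trajectories and for derivatives of the cost. Nonmonotone cut-offs appear in the qualitative theory of piecewise smooth systems [9].

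In linear problems, vanishing moments raise the order of a mollifier at will, whereas positivity limits it to two; see, e.g., [8, 11] for such moment conditions. One might therefore expect an overshooting cut-off to give any order. We show that nonlinearity creates three further barriers, and we locate them exactly. The idea of bounding an order by a sign-definite iterated integral is known for splitting methods and exponential integrators [2, 7]. Those results concern the approximation of a smooth flow. Here the flow has a switch, and the obstructions are different. To our knowledge, the barriers 3, 4 and 5 below, the threshold between the last two, and the lower bound for the eclipse problem are new.

Section 1.2 defines the regularizations, and section 1.3 states the classification, which is proved in section 2. Section 3 treats the eclipse problem.

### 1.2. Cut-off regularizations.

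Let $I=[-a_0,1+a_1]\cap\mathbb R$, where $a_0,a_1\in[0,+\infty]$.

**Definition 1.1.** A *cut-off family* with values in $I$ is a family of $C^1$ functions $b^\varepsilon:\mathbb R\times\mathbb R^n\to I$ such that $b^\varepsilon=\chi(F)$ where $|F|\ge\varepsilon$, and $\nabla_{t,x}b^\varepsilon=O(1/\varepsilon)$ uniformly on compact sets. A *profile* is a $C^2$ function $B:\mathbb R\to I$ equal to $\chi$ outside $(-1,1)$. It generates the cut-off family $b^\varepsilon=B(F/\varepsilon)$.

The gradient bound prevents one from gaining orders by renaming $\varepsilon$. Taking $\lambda=b^\varepsilon(t,x)$ in (1.1) defines a problem $(\mathrm{OCP})_\varepsilon$, with optimal value $V^\varepsilon$.

Set $\mu_i=a_i/(1+a_i)$, with $\mu_i=1$ if $a_i=+\infty$. The product $\mu_0\mu_1$ is a cross-ratio of the points $-a_0,0,1,1+a_1$. Define

$$r(I)=\begin{cases}2&\text{if }a_0=a_1=0,\\ 3&\text{if exactly one of }a_0,a_1\text{ is zero},\\ 4&\text{if }0<\mu_0\mu_1\le 1/9,\\ 5&\text{if }\mu_0\mu_1>1/9.\end{cases}$$

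For instance, $r([-a,1+a])=5$ if and only if $a>1/2$, and $r([-a,+\infty))=5$ if and only if $a>1/8$.

### 1.3. Main results.

Let $(x(\cdot),p(\cdot),-1,u(\cdot))$ be the extremal on $[0,t_f]$ given by a zero of the shooting function of (HOCP). We use three assumptions.

- $(A_1)$ The crossing speed $w=\partial_tF+\langle\partial_xF,f\rangle$ depends neither on $u$ nor on $\lambda$.
- $(A_2)$ Near the closure of the graph of $(x(\cdot),p(\cdot))$, one has $\max_{u\in\Omega}H=H_0+\lambda H_1$ for every $\lambda\in I$, where $H_0,H_1$ are smooth functions of $(t,x,p)$.
- $(A_3)$ The trajectory meets $\{F=0\}$ at finitely many times, all in $(0,t_f)$, and $w\ne0$ there. The set $M_1$ is a smooth submanifold near $x(t_f)$. The differential of the shooting function at this zero is invertible.

Assumption $(A_1)$ holds for mechanical systems when $F$ depends only on time and position. The affine dependence in $(A_2)$ holds with $I=\mathbb R$ when only the uncontrolled part of $(f,f^0)$ jumps. It holds with $I=[0,+\infty)$ when $(f_\alpha,f^0_\alpha)$ does not depend on $u$, as during an eclipse.

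Let $J\subset[0,t_f]$ be a compact set containing no crossing time. For an extremal of $(\mathrm{OCP})_\varepsilon$ with final time $t_f^\varepsilon$ and cost $C^\varepsilon$, prolonged if necessary, set

$$E_J=|t_f^\varepsilon-t_f|+|C^\varepsilon-C|+\sup_{J}\big(|x^\varepsilon-x|+|p^\varepsilon-p|\big).$$

**Theorem 1.2.** *For every interval $I$ as above, the following hold.*

(i) *There is a $C^\infty$ profile with values in $I$, depending only on $I$, with the following property. Whenever $(A_1)$–$(A_3)$ hold and $\varepsilon$ is small, the shooting function of $(\mathrm{OCP})_\varepsilon$ has exactly one zero near the hybrid one, and its extremal satisfies $E_J=O(\varepsilon^{r(I)})$ for every $J$.*

(ii) *There is a problem* (HOCP) *in $\mathbb R^2$, with polynomial data and a unique solution satisfying $(A_1)$–$(A_3)$, with the following property. For every cut-off family with values in $I$, there is $c>0$ such that, for all small $\varepsilon$,*

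$$V^\varepsilon\ge V+c\,\varepsilon^{r(I)}.$$

Without $(A_2)$, the first order cannot be improved in general.

**Proposition 1.3.** *There are two problems* (HOCP) *in $\mathbb R$, with the same $F$ and satisfying $(A_1)$, such that for every real-valued cut-off family the larger of the two errors $|V^\varepsilon-V|$ is at least $c\varepsilon$ for small $\varepsilon$, with $c>0$.*

*Remark 1.4.* The problems in Theorem 1.2(ii) and Proposition 1.3 satisfy the hypotheses $(H_1)$–$(H_5)$ and $(H_6')$ of [6, Theorem 1.6]; see Remark 2.5. In (ii), the cut-off may depend on all the variables and may be tuned to the problem. Corollary 2.6 extends the barrier, for fixed profiles, to every extremal that satisfies a Lie bracket condition.

*Remark 1.5.* Part (i) concerns zeros of shooting functions. If optimal solutions of $(\mathrm{OCP})_\varepsilon$ converge to the given extremal together with their lifts, as in the conclusion of [6, Theorem 1.6], then they coincide with these zeros for small $\varepsilon$ and inherit the rate. Our proofs do not use that theorem.

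*Remark 1.6.* All our lower bounds concern the blends (1.1), that is, the construction of [6, Example 1.5]. We make no claim about the other regularizations allowed by [6, Definition 1.4].

## 2. Proof of the main results.

Near a crossing, we take $F$ as the independent variable, which makes the extremal equations affine in the cut-off. A profile then acts through the plane curve $(z,y)$ with velocity $(1-B,B)$, and the hybrid problem corresponds to a corner contained in $\{zy=0\}$. The upper bounds come from matching the moments of this corner. The lower bounds come from integrals along the curve that only the corner minimizes.

We write $\tau_+=\max(\tau,0)$ and $\tau_-=\max(-\tau,0)$. The letters $c$ and $K$ denote positive constants independent of $\varepsilon$.

### 2.1. Preliminaries; order conditions.

Let $\mathcal Y$ be the set of Lipschitz functions on $\mathbb R$ that equal $\tau_+$ outside a compact set. For $Y\in\mathcal Y$ and a polynomial $\psi(z,y)$, set

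$$\Lambda_Y(\psi)=\int_{\mathbb R}\int_{\tau_+}^{Y(\tau)}\psi(\tau-y,y)\,dy\,d\tau .$$

**Definition 2.1.** Every profile has *order* 1. A profile $B$ has *order* $k\in\{2,3,4,5\}$ if its primitive $Y(\tau)=\int_{-1}^\tau B$ belongs to $\mathcal Y$ and $\Lambda_Y$ vanishes on the polynomials of degree at most $k-3$.

For $k\ge2$, this means that $Y(1)=1$ and

$$\int_{-1}^1\phi(\tau,Y(\tau))\,d\tau=\int_{-1}^1\phi(\tau,\tau_+)\,d\tau\quad\text{for all polynomials }\phi\text{ of degree}\le k-2.\tag{2.1}$$

**Lemma 2.2.** *Let $X_0,X_1$ be smooth vector fields. Let $\Phi_B^\varepsilon$ be the flow from $s=-\varepsilon$ to $s=\varepsilon$ of*

$$d\xi/ds=X_0(\xi)+B(s/\varepsilon)X_1(\xi).\tag{2.2}$$

*If $B$ has order $k$, then $\Phi^\varepsilon_B-\Phi^\varepsilon_\chi=O(\varepsilon^k)$, locally uniformly and with all derivatives in the initial point.*

*Proof.* In the variable $\tau=s/\varepsilon$, the equation depends smoothly on $\varepsilon$ near $0$. Both flows are thus smooth in $(\varepsilon,\xi)$, and it suffices to compare their Taylor coefficients in $\varepsilon$ of degree $d\le k-1$. The case $k=1$ is clear.

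For $k\ge2$, use the Goh transformation [5], $\xi=e^{\varepsilon Y(\tau)X_1}(\hat\xi)$. Since $Y(-1)=0$ and $Y(1)=1$, it is the same for $B$ and $\chi$ at both ends. It gives $d\hat\xi/d\tau=\varepsilon W(\varepsilon Y(\tau),\hat\xi)$, where $W(y,\cdot)$ is the pullback of $X_0$ by $e^{yX_1}$.

Expand $W$ in powers of $y$ and iterate the integral form of this equation. The coefficient of $\varepsilon^d$ is a combination, with coefficients independent of $Y$, of the integrals

$$\int_{-1<\tau_1<\dots<\tau_l<1}Y(\tau_1)^{j_1}\cdots Y(\tau_l)^{j_l}\,d\tau_1\cdots d\tau_l,\qquad l+j_1+\dots+j_l=d.$$

If at most one exponent is nonzero, integrating out the other variables gives the left-hand side of (2.1) with $\deg\phi\le d-1$. Since $d\le4$, the only other case is $l=2$, $j_1=j_2=1$, where the integral equals $\frac12(\int_{-1}^1Y)^2$. In all cases, (2.1) shows that $Y$ may be replaced by $\tau_+$. ∎

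**Proposition 2.3.** *Assume $(A_1)$–$(A_3)$, and let $B$ be a profile of order $k$ with values in $I$. For small $\varepsilon$, the regularized shooting function has exactly one zero near the hybrid one, and $E_J=O(\varepsilon^k)$.*

*Proof.* Add $t$ and the accumulated cost $x^0$ to the state, with momenta $p_t$ and $p^0$. Extend $H_0,H_1$ to $p^0$ near $-1$ by homogeneity. Where the maximized Hamiltonian is differentiable, its gradient in $(x,p,p^0)$ is that of $H$ at any maximizing control. The regularized extremals are therefore the orbits of

$$\mathcal H=p_t+H_0+B(F/\varepsilon)H_1$$

in the level set $\mathcal H=0$.

At a crossing point $dF\neq0$, because $w\ne0$. Choose coordinates $(s,\zeta)$ on the space of $(t,x,x^0)$ with $s=F$, and let $(p_s,\pi)$ be the conjugate momenta. By $(A_1)$, adding $\theta\,dF$ to a covector adds $\theta w$ to $p_t+H$, for all $u$ and $\lambda$. Hence $(A_2)$ extends to all values of $p_s$, and

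$$\mathcal H=w\,\big(p_s+h_0(s,\zeta,\pi)+B(s/\varepsilon)h_1(s,\zeta,\pi)\big)$$

with $h_0,h_1$ smooth.

On the zero level, the orbits of $\mathcal H$ are those of $\mathcal H/w$, which are parameterized by $s$. Thus $\xi=(s,\zeta,\pi)$ solves (2.2) with

$$X_0=\partial_s+\vec h_0,\qquad X_1=\vec h_1,\tag{2.3}$$

where the arrows denote Hamiltonian fields in $(\zeta,\pi)$. Condition (1.2) says that $\pi$ is continuous, so hybrid extremals solve the same equation with $\chi$ in place of $B$. Outside the layer, $p_s$ is the same smooth function of $\xi$ in both problems.

Fix a small $s_0>0$. By Lemma 2.2, the two transition maps between the sections $s=-s_0$ and $s=s_0$ differ by $O(\varepsilon^k)$ in $C^1$, and so do their inverses. Between crossings, the two extremal flows coincide. Composing finitely many maps, we see that the shooting functions differ by $O(\varepsilon^k)$ in $C^1$ near the hybrid zero. For equal initial data, the costs and the values of $(x,p)$ on $J$ also differ by $O(\varepsilon^k)$. The inverse function theorem and $(A_3)$ give a unique nearby zero, at distance $O(\varepsilon^k)$, and the result follows. ∎

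The lower bounds will use the following fact.

**Lemma 2.4.** *Let $b$ be an $L$-Lipschitz function on an interval, taking the values $0$ and $1$. There is an interval $J_0$ of length $1/(4L)$ on which $3/8\le b\le5/8$. If at most four Lipschitz functions $g_i$ satisfy $\dot g_i\ge1/4$ on $J_0$, then $\min_i|g_i|\ge1/(256L)$ on a subset of $J_0$ of measure at least $1/(8L)$.*

*Proof.* Center $J_0$ at a point where $b=1/2$, lying between points where $b=0$ and $b=1$. Each set $J_0\cap\{|g_i|<1/(256L)\}$ has measure at most $1/(32L)$. ∎

### 2.2. Proof of Theorem 1.2(i).

By Proposition 2.3, it suffices to construct a $C^\infty$ profile of order $r(I)$. Call $Y\in\mathcal Y$ *admissible* if it is $C^\infty$ and $Y'$ takes its values in $I$. The rescaling $Y_\delta(\tau)=\delta Y(\tau/\delta)$ preserves admissibility, and

$$\Lambda_{Y_\delta}(\psi)=\delta^{2+\deg\psi}\Lambda_Y(\psi)\quad\text{for homogeneous }\psi.\tag{2.4}$$

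We may therefore ignore the size of the support of $Y-\tau_+$.

*Order 2.* Let $Y^0$ be the convolution of $\tau_+$ with an even, nonnegative, compactly supported mollifier. It is admissible for every $I$. Its graph lies above that of $\tau_+$, and $z<0<y$ between the two graphs. Hence

$$\Lambda_{Y^0}(zy)<0.\tag{2.5}$$

*Order 3.* Suppose that $a_1>0$, and let $Y$ be admissible. Take $\varphi\in C_c^\infty(1,2)$ with integral $1$, and set

$$\hat Y(\tau)=Y(\tau)-\frac{\Lambda_Y(1)}{N}\sum_{j=N+1}^{2N}2^{-j}\varphi(2^{-j}\tau).$$

For large $N$, the added bumps have small slopes and disjoint supports, on which $Y(\tau)=\tau$. Thus $\hat Y$ is admissible, and $\Lambda_{\hat Y}(1)=0$. This gives order 3. If only $a_0$ is positive, place the bumps on the negative half-line.

A bump $e$ on the positive half-line contributes $-\int(\tau e^2/2+e^3/3)\,d\tau$ to $\Lambda(zy)$. For each bump above this is $O(N^{-2})$, uniformly in $j$. Therefore

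$$\Lambda_{\hat Y}(1)=0,\qquad\Lambda_{\hat Y}(zy)=\Lambda_Y(zy)+O(1/N).\tag{2.6}$$

*Order 4.* Suppose that $a_0,a_1>0$, and let $\psi_1,\dots,\psi_5$ be $1,z,y,z^2,y^2$. Their restrictions to the corner $(z,y)=(-\tau_-,\tau_+)$ are linearly independent on $\{1<|\tau|<2\}$. Choose test functions $\varphi_1,\dots,\varphi_5$ supported in that set and dual to these restrictions. The polynomial map

$$\mathbb R^5\ni\gamma\longmapsto\big(\Lambda_{\tau_++\sum_j\gamma_j\varphi_j}(\psi_i)\big)_{1\le i\le5}$$

vanishes at $0$, and its differential there is the identity.

Let $Y$ be admissible with $\Lambda_Y(1)=0$, and consider $Y^\sharp=Y_\delta+\sum_j\gamma_j\varphi_j$. For small $\delta$, the two perturbations of $\tau_+$ have disjoint supports, so their contributions to $\Lambda$ add. By (2.4) and the inverse function theorem, there is $\gamma=O(\delta^3)$ such that $\Lambda_{Y^\sharp}(\psi_i)=0$ for all $i$. Since $0$ and $1$ are interior to $I$, the function $Y^\sharp$ is admissible for small $\delta$. This gives order 4.

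Because $zy$ vanishes on the corner, the correction contributes only $O(|\gamma|^2)$ to the remaining moment:

$$\Lambda_{Y^\sharp}(zy)=\delta^4\Lambda_Y(zy)+O(\delta^6).\tag{2.7}$$

*Order 5.* Suppose that $\mu_0\mu_1>1/9$. Shrinking $I$, we may assume that $a_0,a_1$ are finite. Set

$$D=(\mu_0\mu_1)^{-1/2}-1\in(0,2),\qquad\rho=(\mu_0/\mu_1)^{1/2}.$$

In the $(z,y)$ plane, replace the middle of the corner by the broken line through $(-D/\rho,0)$, $(1/\rho,-1)$ and $(0,D)$. Its segments have directions $(1,-\mu_0)$ and $(-\mu_1,1)$. With $\tau=z+y$, the resulting curve is the graph of a function $Y\in\mathcal Y$, with $Y\le\tau_+$, whose slopes on these segments are $-a_0$ and $1+a_1$.

The segment from the origin to $(1/\rho,-1)$ cuts the region between the two graphs into two triangles. The integral of $zy$ over each of them is $D(D-2)/(24\rho^2)$. Hence

$$\Lambda_Y(zy)=\frac{D(2-D)}{12\rho^2}>0.$$

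Mollifying $Y$ with a narrow even kernel makes it admissible and preserves this sign.

By (2.5) and (2.6), we now have two admissible functions with $\Lambda(1)=0$ and with $\Lambda(zy)$ of opposite signs. Their convex combinations are admissible and satisfy $\Lambda(1)=0$. Apply the correction $Y\mapsto Y^\sharp$ along this segment, with one small $\delta$. The correction depends continuously on the point of the segment, and by (2.7) the number $\Lambda_{Y^\sharp}(zy)$ changes sign. At a point where it vanishes, $\Lambda_{Y^\sharp}$ annihilates all polynomials of degree at most 2. This gives order 5. ∎

### 2.3. Proof of Theorem 1.2(ii).

The state is $(s,y)$, the control set is the closed unit disc, and $F=s$. Consider

$$\dot s=1,\qquad\dot y=\lambda+\theta u_2,\qquad f^0=g+1-u_1,\tag{2.8}$$

with $x_0=(-1,0)$, $M_1=\{1\}\times[0,2]$ and free final time, which is necessarily $2$. Here $0<\theta\le1/8$, and $g$ is a polynomial chosen below, affine in $(\lambda,u)$. Set $z=s-y$. The control $\bar u=(1,0)$ makes the hybrid trajectory follow the corner $y=s_+$. For any control, set $U=\|u_2\|_{L^2}\le\sqrt2$. Then

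$$\int(1-u_1)\,dt\ge U^2/2.\tag{2.9}$$

Fix a cut-off family and any control. The functions $b^\varepsilon$ are locally bounded uniformly in $\varepsilon$, and the layer is crossed in time $2\varepsilon$. For small $\varepsilon$, the trajectory therefore stays in a fixed compact set. The value $b$ of $b^\varepsilon$ along it has Lipschitz constant $O(1/\varepsilon)$, uniformly in the control.

On the interval $J_0$ of Lemma 2.4, both $\dot y$ and $\dot z$ lie in $[1/4,3/4]$. For any fixed $\rho>0$, there is thus a set $\Sigma\subset J_0$ such that

$$|\Sigma|\ge c\varepsilon,\qquad|s|,\ |y|,\ |z|,\ |y+\rho z|\ge c\varepsilon\ \text{ on }\Sigma.\tag{2.10}$$

*The case $r(I)=2$.* Take $g=-\lambda s$. Then $\int g=-\frac12+\int s(\chi(s)-\lambda)$. The last integrand is zero in the hybrid problem. In the regularized problem it is nonnegative, and at least $c\varepsilon$ on $\Sigma$.

*The case $r(I)=3$.* Take $g=\lambda z^2$ if $a_0=0$, and $g=(1-\lambda)y^2$ if $a_1=0$. Then $g\ge0$ for $\lambda\in I$. It vanishes along the hybrid trajectory of $\bar u$, and it is at least $c\varepsilon^2$ on $\Sigma$.

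*The case $r(I)=5$.* Take $g=y^2z^2$. It is nonnegative, vanishes on the corner, and is at least $c\varepsilon^4$ on $\Sigma$.

In these three cases, $\bar u$ is the unique hybrid optimal control, and $V^\varepsilon\ge V+c\varepsilon^{r(I)}$.

*The case $r(I)=4$.* Set $\rho=3\mu_0$ and

$$\ell_0(v)=3v+\rho(1-v),\qquad\ell_1(v)=v+3\rho(1-v).$$

Both functions are positive on $[0,1]$. We choose $\theta$ so small that they are positive on $[-\theta,1+\theta]$.

They are also nonnegative on $I$. Indeed, if $v\in I$ and $v<0$, then $v+\mu_0(1-v)\ge0$, and it suffices to note that $\rho/3$ and $3\rho$ are at least $\mu_0$. If $v\in I$ and $v>1$, then $(1-v)+\mu_1v\ge0$, and it suffices that $3/\rho$ and $1/(3\rho)$ be at least $\mu_1$. This follows from $\mu_0\mu_1\le1/9$.

Set $Z=\rho z$ and $\sigma=y+Z$, and take

$$g=\sigma Z^2\,\ell_1(\lambda+\theta u_2).$$

The polynomial $\Psi=\frac14\sigma^2(3y^2-2yZ+3Z^2)$ is nonnegative. Its partial derivatives in $y$ and $Z$ are $\sigma(3y^2+Z^2)$ and $\sigma(y^2+3Z^2)$. Along every trajectory, therefore,

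$$\dot\Psi=\sigma Z^2\ell_1(\dot y)+\sigma y^2\ell_0(\dot y).$$

The function $\Psi\,\mathbf 1_{\sigma<0}$ is $C^1$, and

$$g=\hat g+\frac d{dt}\big(\Psi\,\mathbf 1_{\sigma<0}\big),\qquad\hat g=\sigma_+Z^2\ell_1(\dot y)+\sigma_-y^2\ell_0(\dot y).$$

Since $\Psi(x_0)=\frac34\rho^4$, every trajectory, hybrid or regularized, has cost at least

$$-\tfrac34\rho^4+\int(\hat g+1-u_1)\,dt.\tag{2.11}$$

In the hybrid problem $\hat g\ge0$, and $\bar u$ has cost $-\frac34\rho^4$. So $\bar u$ is the unique optimal control and $V=-\frac34\rho^4$.

In the regularized problem, $\hat g\ge c\varepsilon^3$ on $\Sigma$, and $\hat g\ge0$ for $|s|\ge\varepsilon$. For $|s|<\varepsilon$, we have $\ell_i(\dot y)\ge-K|u_2|$ and $|y|\le K(\varepsilon+U)$. By the Cauchy–Schwarz inequality, the negative part of $\hat g$ has integral at most

$$K\varepsilon^{1/2}U(\varepsilon+U)^3\le K'(\varepsilon^{7/2}U+\varepsilon^{1/2}U^2)\le U^2/2+K''\varepsilon^7$$

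for small $\varepsilon$. With (2.9)–(2.11), this gives $V^\varepsilon\ge V+c\varepsilon^4-K''\varepsilon^7$, as required.

*Verification of $(A_1)$–$(A_3)$.* In all four cases $w=1$. The control enters $H$ only through $u_1+\theta(p_y-\phi)u_2$, where $\phi=(1-3\rho)\sigma Z^2$ if $r(I)=4$, and $\phi=0$ otherwise. The maximum of this expression is $(1+\theta^2(p_y-\phi)^2)^{1/2}$. It is smooth and independent of $\lambda$, which gives $(A_2)$. The control $\bar u$ has the lift $p_y=\phi$, with $p_s$ determined by $H=0$.

The shooting equations are $s(t_f)=1$, $p_y(t_f)=0$ and $H=0$. The first determines $t_f$. The last determines $p_s(0)$, which does not affect $(y,p_y)$. It remains to show that the derivative of $p_y(2)$ with respect to $p_y(0)$ is nonzero.

Shift $p_y(0)$ by $a$, and let $C(a)$ be the cost of the resulting extremal on $[0,2]$. The first variation formula gives $C'(a)=p_y(2)\,\partial_ay(2)$. If the derivative in question vanished, we would have $C(a)-V=O(a^3)$. But $\partial_au_2=\theta$ at $t=0$, $a=0$, so $U^2\ge ca^2$ for small $a$. This contradicts the bound $C(a)-V\ge U^2/2$, which holds in all four cases by (2.9). ∎

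### 2.4. Proof of Proposition 1.3, and complements.

Take $\dot s=1$, $F=s$, $x_0=-1$ and $M_1=\{1\}$, with free final time and with $u$ in the unit disc. For $k\in\{1,2\}$, choose unit vectors with $|e_\alpha-e_\beta|^2=k$, and set $f^0_\alpha=1-\langle e_\alpha,u\rangle$ and $f^0_\beta=1-\langle e_\beta,u\rangle$. Both hybrid values are zero.

With $D=b(1-b)\le1/4$, the regularized values are $V_k^\varepsilon=\int(1-\sqrt{1-kD})\,dt$. Thus

$$\tfrac12V_2^\varepsilon-V_1^\varepsilon=\int D\Big(\frac1{1+\sqrt{1-2D}}-\frac1{1+\sqrt{1-D}}\Big)dt.$$

The integrand is positive whenever $D\neq0$, and it is bounded below on the interval $J_0$ of Lemma 2.4. The integral is therefore at least $c\varepsilon$. ∎

*Remark 2.5.* In all the examples above, $\Omega$ is a disc, the data are affine in $u$, the crossing is regular, and the optimal control is unique and takes extreme values. The lifts of these autonomous free-time problems satisfy $H=0$. On every subinterval, this equation and the maximization condition determine $p$ as a multiple of $p^0$. The lift is thus normal and unique up to scaling. These are the hypotheses mentioned in Remark 1.4.

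**Corollary 2.6.** *Assume $(A_1)$–$(A_3)$. Suppose that, at some crossing of the extremal, no nonzero homogeneous Lie polynomial of degree at most 5 in the fields* (2.3) *vanishes. Let $J$ contain two times between which this is the only crossing. Then, for every fixed profile with values in $I$, one has $E_J\ge c\varepsilon^{r(I)}$ for small $\varepsilon$.*

*Proof.* In the Chen series of (2.2), the term of degree $j$ is $\varepsilon^j$ times a combination of words in $X_0,X_1$. Its coefficients are the iterated integrals of length $j$ of the path $(\tau,Y(\tau))$, $|\tau|\le1$. If these agreed with those of $(\tau,\tau_+)$ for all $j\le r(I)$, the conclusions of Lemma 2.2 and Proposition 2.3 would hold with $k=r(I)+1$. This would contradict Theorem 1.2(ii).

Let $j\le r(I)$ be the first degree at which the two series differ. Their logarithms are Lie series [3], so their difference in degree $j$ is a nonzero Lie polynomial $W$. Hence $\Phi_B^\varepsilon-\Phi_\chi^\varepsilon=\varepsilon^jW+O(\varepsilon^{j+1})$, and $W\neq0$ at the crossing. The transition maps and their inverses are uniformly Lipschitz, so the errors at the two times add up to at least $c\varepsilon^j$. ∎

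## 3. Application to the minimal time transfer with eclipses.

### 3.1. Problem statement.

In Cartesian coordinates, the system of [6, section 3] is

$$\ddot q=G(q)+\lambda\,\frac Tm\,u,\qquad\dot m=-\nu T\lambda|u|,\qquad|u|\le1.\tag{3.1}$$

Here $G$ is the gravitational field, $T,\nu>0$ are constants, and $\lambda=\chi(F(t,q))$ with $F>0$ in sunlight. The final time is minimized, and the final mass is free. We use only the smoothness of $G$ and $F$ near the trajectory, and $q$ may lie in $\mathbb R^2$ or $\mathbb R^3$.

Let $P$ be the adjoint of the velocity, known as the primer vector. Fix a normal hybrid extremal with $p_m(t_f)=0$, along which $P$ does not vanish. Assume that it meets $\{F=0\}$ only transversally and at interior times. At a crossing time $t_c$, consider the condition

$$P(t_c)\text{ is not parallel to }\nabla_qF,\quad\text{and}\quad\frac{d^2}{dt^2}|P|\text{ has a nonzero limit at }t_c\text{ from the shadow side}.\tag{3.2}$$

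This condition involves only the hybrid extremal.

### 3.2. Throttles and their orders.

A *throttle family* is a cut-off family $b^\varepsilon(t,q)\ge0$ whose tangential derivatives are bounded. That is, near the crossing points,

$$\nabla_{t,q}b^\varepsilon=\kappa^\varepsilon\,\nabla_{t,q}F+O(1)\tag{3.3}$$

for some scalar function $\kappa^\varepsilon=O(1/\varepsilon)$. Every nonnegative profile generates such a family.

Let $B_2$ be the profile equal to $\frac12+\frac{15}{16}(\tau-\frac23\tau^3+\frac15\tau^5)$ on $[-1,1]$. Set

$$B_1(\tau)=B_2(2\tau+1),\qquad B_3(\tau)=B_*\big(2\tau-\tfrac1{\sqrt7}\big),\qquad B_*(\tau)=B_2(\tau)+\tfrac{5\sqrt7}{32}(1-\tau^2)_+^3 .$$

When $F$ is the signed distance to the shadow boundary, in Earth radii, $B_1$ gives the throttle of [6, section 3.3]. One has $B_1\ge\chi$, $0\le B_2\le1$ and $0\le B_3<1.09$.

**Theorem 3.1.** *Consider a hybrid extremal as in section 3.1.*

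(i) *If it satisfies $(A_3)$, then the profile $B_k$ gives $E_J=O(\varepsilon^k)$, for $k=1,2,3$.*

(ii) *Let $t_1<t_c<t_2$, where $t_c$ is the only crossing time in $[t_1,t_2]$. Fix a throttle family. For any extremal of the regularized system on $[t_1,t_2]$, set*

$$\eta=\sum_{i=1,2}\big(|x^\varepsilon(t_i)-x(t_i)|+|p^\varepsilon(t_i)-p(t_i)|\big).$$

*There is $c>0$, independent of that extremal, such that for small $\varepsilon$:*

1. *$\eta\ge c\varepsilon$ if $b^\varepsilon\ge\chi(F)$;*
2. *$\eta\ge c\varepsilon^2$ if $b^\varepsilon\le1$;*
3. *$\eta\ge c\varepsilon^3$ if* (3.2) *holds at $t_c$.*

The regularization of [6] thus has order exactly one. This is consistent with [6, Table 3.1], where the errors on $t_f$ at 60 N are $0.052$, $0.030$ and $0.006$ for $\varepsilon=0.9$, $0.5$ and $0.1$. An overshoot below nine percent gains two orders. Under (3.2), no throttle family gains more, even if it is designed for the transfer at hand.

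### 3.3. Proof of Theorem 3.1.

Set $A=T/m$ and $S=A|P|-\nu Tp_m$. Along the hybrid extremal, $p_m$ is continuous, nondecreasing and zero at $t_f$. Hence $S>0$. Where $P\ne0$, $S>0$ and $\lambda\ge0$, the control $u=P/|P|$ is maximizing, and its contribution to the Hamiltonian is $\lambda S$. Thus $(A_1)$ and $(A_2)$ hold with $I=[0,+\infty)$.

*Proof of* (i). By integration by parts, a profile has order 2 if $\int\tau B'=0$, and order 3 if also $\int\tau^2B'=0$. The function $B_2'$ is even, so $B_2$ has order 2. Next,

$$B_*'(\tau)=\tfrac{15}{16}(1-\tau^2)_+^2\,(1-\sqrt7\,\tau)$$

has moments $1$, $-1/\sqrt7$ and $1/7$ of degrees $0$, $1$ and $2$. Its first and second moments about $-1/\sqrt7$ therefore vanish, and $B_3$ has order 3. Proposition 2.3 concludes. ∎

*Proof of* (ii). We may assume that $\eta\le\varepsilon$. As long as $P\ne0$ and $S>0$, regularized extremals satisfy, with $u=P/|P|$,

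$$\ddot q=G(q)+Ab^\varepsilon u,\qquad\dot A=\nu A^2b^\varepsilon,\qquad\ddot P=DG(q)^{\top}P+S\,\nabla_qb^\varepsilon,\qquad\dot S=A\langle u,\dot P\rangle.\tag{3.4}$$

Where $b^\varepsilon=0$, its gradient also vanishes, so the value of the control there is irrelevant. Reversing time changes only the sign of $\nu$ in (3.4), and we shall use only $\nu\ne0$. We may therefore assume that $t_c=0$ and that the trajectory leaves the shadow. Let $w>0$ and $\mathbf n=\nabla_qF$ be evaluated at the crossing point. By (1.2),

$$\dot P(0^+)-\dot P(0^-)=S(0)\,\mathbf n/w.$$

*Step 1: the thrust direction in the layer.* We have $|F(t,q(t))|\ge c|t|$ on $[t_1,t_2]$. Apply Gronwall's lemma forward from $t_1$ and backward from $t_2$, as long as $|F(t,q^\varepsilon(t))|\ge\varepsilon$. Since $\eta\le\varepsilon$, this gives $h=K\varepsilon$ with the following property. For $|t|\ge h$, the regularized trajectory is outside the layer, and the two extremals differ by $O(\eta)$.

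On $[-h,h]$, the function $b(t)=b^\varepsilon(t,q^\varepsilon(t))$ is bounded, and (3.4) gives $\ddot P^\varepsilon=O(1/\varepsilon)$. Hence $\dot P^\varepsilon=O(1)$, and $q^\varepsilon,\dot q^\varepsilon,A^\varepsilon,P^\varepsilon,S^\varepsilon$ stay within $O(\varepsilon)$ of the hybrid values at $0$. By continuation, (3.4) holds on all of $[-h,h]$.

By (3.3), $\dot b=\kappa^\varepsilon w+O(1)$ and $\nabla_qb^\varepsilon=\kappa^\varepsilon\mathbf n+O(1)$. So $b$ has Lipschitz constant $O(1/\varepsilon)$, and

$$\ddot P^\varepsilon=\dot b\,S(0)\,\mathbf n/w+O(1).$$

Set $y(t)=\int_{-h}^tb$. Two integrations give

$$P^\varepsilon(t)=P(0)+t\,\dot P(0^-)+y(t)\,S(0)\,\mathbf n/w+O(\eta+\varepsilon^2).$$

Let $u_0=P(0)/|P(0)|$, let $\Pi$ be the orthogonal projection onto $u_0^\perp$, and set

$$\omega_0=\frac{\Pi\dot P(0^-)}{|P(0)|},\qquad\omega_1=\frac{S(0)\,\Pi\mathbf n}{w\,|P(0)|}.$$

Then, on $[-h,h]$,

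$$u^\varepsilon=u_0+t\omega_0+y\,\omega_1+O(\eta+\varepsilon^2),\qquad u=u_0+t\omega_0+t_+\omega_1+O(\varepsilon^2).\tag{3.5}$$

*Step 2: identities from the state equations.* Set $R=\eta+\varepsilon^4$. For a function $g(t,u)$, define

$$\Delta[g]=\int_{-h}^h\big(A^\varepsilon b\,g(t,u^\varepsilon)-A\,\chi(t)\,g(t,u)\big)\,dt.$$

The equation for $A$ gives $\nu\Delta[1]=[\log(A^\varepsilon/A)]_{-h}^h=O(\eta)$. In particular,

$$y(h)-h=O(\eta+\varepsilon^2).\tag{3.6}$$

Let $\delta=q^\varepsilon-q$ and $\Gamma=DG(q(0))$. Since $\ddot\delta=O(1)$, we have $\delta=O(\eta+\varepsilon^2)$ on $[-h,h]$. Moreover,

$$A^\varepsilon bu^\varepsilon-A\chi u=\ddot\delta-\Gamma\delta+O(\varepsilon|\delta|).$$

Let $\varphi(t)$ be a fixed vector polynomial with $\ddot\varphi(0)=\Gamma^\top\varphi(0)$. Both $\delta$ and $\dot\delta$ are $O(\eta)$ at $\pm h$, so two integrations by parts give

$$\Delta[\langle\varphi,u\rangle]=O(\eta)+\int_{-h}^h\Big(\langle\ddot\varphi-\Gamma^\top\varphi,\delta\rangle+O(\varepsilon|\delta|)\Big)dt=O(R).$$

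First take $\varphi=te$ with $e$ arbitrary. Then take $\varphi=u_0+\frac12t^2\Gamma^\top u_0$, and use $\langle u_0,u\rangle=1-\frac12|u-u_0|^2$ together with $\Delta[1]=O(\eta)$. With $\gamma=\langle u_0,\Gamma u_0\rangle$, we obtain

$$\Delta[tu]=O(R),\qquad\Delta\big[\gamma t^2-|u-u_0|^2\big]=O(R).\tag{3.7}$$

*Step 3: the first two bounds.* Suppose that $b^\varepsilon\ge\chi(F)$. The function $F(t,q^\varepsilon(t))$ increases on $[-h,h]$ and vanishes at a time $t^\varepsilon=O(\eta+\varepsilon^2)$. The difference $b-\chi(\cdot-t^\varepsilon)$ is nonnegative, and it is at least $3/8$ on the interval $J_0$ of Lemma 2.4. Hence $y(h)-h\ge c\varepsilon-|t^\varepsilon|$, and (3.6) gives $\eta\ge c\varepsilon$.

Suppose that $b^\varepsilon\le1$. The $u_0$-component of the first relation in (3.7) gives $\int t(\chi-b)\,dt=O(\eta+\varepsilon^3)$. The integrand is nonnegative, and Lemma 2.4 bounds the integral below by $c\varepsilon^2$. Hence $\eta\ge c\varepsilon^2$.

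*Step 4: the third bound.* With all integrals taken over $[-h,h]$, set

$$M=\int(t^2b-t_+^2)\,dt,\qquad N=\int(tyb-t_+^2)\,dt,\qquad Q=\int(y^2b-t_+^2)\,dt.$$

Since $\dot y=b$, (3.6) gives $Q=(y(h)^3-h^3)/3=O(R)$.

Apply $\Pi$ to the first relation in (3.7). Both integrands in (3.7) are then $O(\varepsilon^2)$. Up to errors $O(R)$, we may replace $A^\varepsilon$ and $A$ by $A(0)$ and insert (3.5). This yields

$$M\omega_0+N\omega_1=O(R),\qquad(\gamma-|\omega_0|^2)M-2\langle\omega_0,\omega_1\rangle N=O(R).$$

Adding to the second relation the scalar product of the first with $2\omega_0$ gives

$$(\gamma+|\omega_0|^2)\,M=O(R).$$

In the shadow $\ddot P=DG^\top P$, so the limit in (3.2) equals $|P(0)|(\gamma+|\omega_0|^2)$. Condition (3.2) thus says that $\gamma+|\omega_0|^2\ne0$ and $\omega_1\ne0$. It follows that $M=O(R)$, and then that $N=O(R)$. Consequently,

$$\int_{-h}^hb\,(t-y)^2\,dt=M-2N+Q=O(\eta+\varepsilon^4).$$

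The integrand is nonnegative, and Lemma 2.4 applied to $t-y$ bounds the integral below by $c\varepsilon^3$. Hence $\eta\ge c\varepsilon^3$. ∎

### 3.4. A bound on the minimal time for any layer width.

Theorem 3.1(ii) concerns the state and the adjoint together. In a vertical model with constant mass, the same barrier holds for the minimal time itself, with no restriction on the width of the layer.

Consider $\ddot q=-1+b(q)u$, with $q\in\mathbb R$ and $u\in[0,1]$. Let $T_b(v)$ be the minimal time needed to reach $q=1$ from $q=-1$ with initial velocity $v$.

**Proposition 3.2.** *There is an absolute constant $c>0$ such that every $L$-Lipschitz function $b\ge0$ with $L\ge1$, $b(-1)=0$ and $b(1)=1$ satisfies*

$$\max_{v\in\{3,4\}}|T_b(v)-T_\chi(v)|\ge cL^{-3}.$$

*The functions $b=B_3(\cdot/\varepsilon)$ attain this order.*

*Proof.* Set $E=v^2/2-1$, so that $E$ is $E_1=7/2$ or $E_2=7$. The velocity stays positive until $q=1$, and $u=1$ maximizes it at every height. With $y(q)=\int_{-1}^qb$,

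$$T_b(v)=\int_{-1}^1\big(2(E+y(q)-q)\big)^{-1/2}dq.\tag{3.8}$$

Define

$$\Phi(\xi)=E_1^{3/2}(E_1+\xi)^{-1/2}-E_2^{3/2}(E_2+\xi)^{-1/2}.$$

Then $2\Phi'(\xi)=(1+\xi/E_2)^{-3/2}-(1+\xi/E_1)^{-3/2}$ has the sign of $\xi$ on $[-1,+\infty)$, and $\Phi''(0)>0$. For $q\le0$ we have $y-q\ge q_-\ge0$, and for $q\ge0$ we have $q_-=0$. In both cases,

$$\Phi(y-q)-\Phi(q_-)\ge c\min\big(1,(y-q_+)^2\big).$$

Integrate over $[-1,1]$ and apply Lemma 2.4 to $y$ and $q-y$. This gives

$$E_1^{3/2}\big(T_b(3)-T_\chi(3)\big)-E_2^{3/2}\big(T_b(4)-T_\chi(4)\big)\ge cL^{-3},$$

which proves the lower bound.

For $b=B_3(\cdot/\varepsilon)$, the function $y-q_+$ is $O(\varepsilon)$, is supported in $[-\varepsilon,\varepsilon]$, and has zero integral. Taylor's formula in (3.8) gives an error $O(\varepsilon^3)$, while $L$ is a constant multiple of $1/\varepsilon$. ∎
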